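# Certifying Contractive Sets of Uncertain Switched Systems from Finitely Many Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many values of an additive disturbance must be tested to certify that a discrete-time switched system in $\mathbb R^n$ has a robust control contractive set. We call a finite test set *sound* if passing the test guarantees a disturbance margin that is uniform over a class of systems. For one linear mode, $n+1$ values suffice. For linear switched systems with any number of modes of norm at most $M\ge1$, we find the least size of a sound test set in two cases. In the Euclidean norm, it is the number of open caps of radius $\arcsin(1/M)$ needed to cover the sphere. For $M=1$ and any norm, it is the illumination number of the unit ball. In every $\ell_p$ norm with $M>1$, two modes already force at least $M^{n-1}$ values, which in the Euclidean norm is sharp up to a factor $O(n^{3/2}\log n)$. In the maximum norm with $n\ge2$, the corners of a box are sound exactly when $M<2$. We also give bounds for test sets chosen with knowledge of the system, and for Lipschitz nonlinear modes.

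## 1. Introduction

When the mode of a switched system is a decision variable (Liberzon, 2003), safety and convergence can be established by finding a set that the switching law keeps invariant. Fiacchini and Jungers (2014) characterised the stabilisability of undisturbed linear switched systems through contractive sets. Anderson, Hernandez-Vargas and Giordano (2025) treated uncertain nonlinear modes. In their framework, a robust control contractive set yields an Attractivity Guarantee function, and therefore robust local attractivity.

Contractivity must hold for a continuum of disturbances, whereas a numerical test uses finitely many. For linear dynamics and convex sets, the vertices of the disturbance polytope are enough (Scokaert and Mayne, 1998; Blanchini and Miani, 2015). In their antimicrobial resistance study, Anderson et al. (2025, Section 4) test three corner realisations, appealing to the additivity of the uncertainty and to the sign of its effect on their candidate set. We do not dispute that computation. We ask how far the shortcut extends when only additivity is available, since the contractive sets of switched systems are generally not convex.

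Sampling has been used to compute polyhedral invariant sets under arbitrary switching (Wang and Jungers, 2020) and to design switching laws by scenario optimisation (Monir et al., 2025). To our knowledge, no lower bound is available on the number of disturbances needed when the switching is controlled and the set may have any shape.

The closest result we know comes from fixed point theory. Lemmens, Lins and Nussbaum (2018) showed that a nonexpansive map has a nonempty bounded fixed point set exactly when finitely many of its displacement vectors illuminate the unit ball. Their Proposition 4.7 exploits a missing sign pattern, as one of our constructions does. They consider a single map, without control, disturbances or expansion.

Here, we bound the number of disturbances that must be tested when the modes are linear with norm at most $M$ and $n\ge 2$.

- With arbitrarily many modes, we determine this number for the Euclidean norm and every $M\ge1$, for every norm and $M=1$, and for the maximum norm and $1\le M<2$ (Theorem 5).
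- For absolute norms and $M>1$, every test set with fewer than $M^{n-1}$ points fails on systems with only two modes. This is nearly sharp in the Euclidean norm (Theorem 7).
- In the maximum norm, a single system with exponentially many modes can defeat all test sets in the unit ball with fewer than $\max\{2^n,2\lfloor M/2\rfloor^{n-1}\}$ points (Theorem 9).

For Euclidean $M$-Lipschitz modes with $M>1$, transferring controllable sets takes $M^n$ points up to a polynomial factor (Theorem 10).

### 1.1 Notation

We fix $n\ge2$ and a norm $\|\cdot\|$ on $\mathbb R^n$, with closed unit ball $\mathbb B$ and unit sphere $\partial\mathbb B$. Matrices and linear functionals carry the induced norms. The norm is *absolute* if it depends only on the moduli of the coordinates, as the $\ell_p$ norms do. In that case, the norm of a diagonal matrix is the largest modulus of its entries.

Sums of sets are Minkowski sums, and $[a,b]S:=\{\lambda x: a\le\lambda\le b,\ x\in S\}$. We write $\mathbb N_q:=\{1,\dots,q\}$. The *illumination number* $I(\mathbb B)$ is the least size of a set $V$ such that every $u\in\partial\mathbb B$ satisfies $\|u-sv\|<1$ for some $v\in V$ and $s>0$ (Boltyanski, 1960).

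## 2. Model Class and Preliminaries

Until Section 4, we consider the system
$$x(k+1)=A_{\sigma(k)}x(k)+w(k),\qquad \sigma(k)\in\mathbb N_q,\tag{1}$$
where $\sigma(k)$ is chosen knowing $x(k)$ but not $w(k)$. For $M\ge1$, the class $\Sigma_M$ consists of all such systems with finitely many nonsingular modes of norm at most $M$.

**Definition 1 (Invariant and contractive sets).** Let $\mathbb W$ and $\Omega$ be nonempty and compact. Set $\Omega$ is a *robust control invariant set* (RCIS) *for* $\mathbb W$ if every $x\in\Omega$ has a mode $\sigma$ with $A_\sigma x+\mathbb W\subseteq\Omega$. It is a *robust control contractive set* (RCCS) *for* $\mathbb W$ if the mode can be chosen with $A_\sigma x+\mathbb W\subseteq\operatorname{int}\Omega$.

A RCIS for $\mathbb W+\varepsilon\mathbb B$, with $\varepsilon>0$, is a RCCS for $\mathbb W$. Both notions are preserved when $\Omega$ and $\mathbb W$ are multiplied by the same positive number.

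**Definition 2 (Sound test set).** A *test set* is a nonempty finite set $V\subset\mathbb R^n$. It is *sound* for a class of systems if there is $\delta>0$ with the following property. For every constraint set $\mathbb X=\rho\mathbb B$, every system in the class that has a RCCS for $V$ in $\mathbb X$ also has a RCCS for $\delta\mathbb B$ in $\mathbb X$.

This asks little of $V$: the margin $\delta$ may be tiny, and the second RCCS may be unrelated to the first. A prescribed ball $c\mathbb B$ is then certified by testing $(c/\delta)V$.

**Definition 3 (Fooled test set).** A class *fools* $V$ if there is $\rho>0$ such that, for every $\delta>0$, some system in the class has a RCCS for $V$ in $\rho\mathbb B$, but no RCIS for $\delta\mathbb B$ in $\rho\mathbb B$.

A fooled test set is not sound, and neither property changes when $V$ is rescaled. We denote by $N(M)$ the least size of a test set that is sound for $\Sigma_M$. The number $N_q(M)$ is defined in the same way for the systems in $\Sigma_M$ with at most $q$ modes.

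**Remark 1.** Without switching, $N_1(M)\le n+1$ for all $M$. Indeed, if $\Omega$ is a RCIS for $V$, then $\operatorname{conv}\Omega$ is a RCIS for $\operatorname{conv}V$. The vertices of a simplex around the origin are therefore sound.

**Remark 2.** Anderson et al. (2025) take interiors relative to $\mathbb X$, which gives a notion between our RCIS and our RCCS. Our positive result for (1) turns a RCIS into a RCCS, and our negative results exhibit a RCCS while excluding a RCIS. Hence Section 3 holds under either convention.

The next proposition lets us work with singular matrices when building counterexamples.

**Proposition 1.** *Let $\mathcal A^\theta$, $\theta\in(0,1]$, be $q$-tuples of matrices of norm at most $M$ that depend continuously on $\theta$. Let $\mathcal V$ be a family of test sets and let $\rho>0$. Assume that:*

*(a) $\mathcal A^1$ has no RCIS for $\mathbb B$;*

*(b) for each $\theta<1$ there is $\varepsilon>0$ such that, for every $V\in\mathcal V$, $\mathcal A^\theta$ has a RCIS for $V+\varepsilon\mathbb B$ in $\rho\mathbb B$.*

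*Then, for every $\delta>0$, one system in $\Sigma_M$ with $q$ modes has a RCCS in $\rho\mathbb B$ for each $V\in\mathcal V$, and no RCIS for $\delta\mathbb B$ in $\rho\mathbb B$.*

*Proof.* For $\theta<1$, replace each matrix of $\mathcal A^\theta$ by a nonsingular matrix of norm at most $M$, at distance less than $\min\{1-\theta,\varepsilon/\rho\}$. This moves the image of each point of $\rho\mathbb B$ by less than $\varepsilon$. Each set in (b) is thus a RCCS for $V$ under the new system $\tilde{\mathcal A}^\theta$.

Suppose that, along a sequence $\theta_j\uparrow1$, each $\tilde{\mathcal A}^{\theta_j}$ has a RCIS $\Omega_j\subseteq\rho\mathbb B$ for $\delta\mathbb B$. After passing to a subsequence, $\Omega_j$ converges in the Hausdorff metric to a nonempty compact set $\Omega$. Given $x\in\Omega$, take $x_j\in\Omega_j$ with $x_j\to x$. One mode $\sigma$ serves infinitely many $x_j$, and in the limit $A^1_\sigma x+\delta\mathbb B\subseteq\Omega$. Then $\Omega/\delta$ contradicts (a). $\square$

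## 3. Test sets for linear switched systems

We place soundness between two covering conditions that differ only in the order of their quantifiers:
$$\forall u\in\partial\mathbb B\ \ \exists s>0\ \ \exists v\in V:\quad\|u-sv\|<1/M,\tag{N}$$
$$\exists s>0\ \ \forall u\in\partial\mathbb B\ \ \exists v\in V:\quad\|u-sv\|<1/M.\tag{S}$$

### 3.1 A necessary condition

**Proposition 2.** *Let $U=-U$ be a nonempty finite set of unit vectors. Let $F=-F$ be a nonempty finite set of linear functionals of norm at most $M$, with $|\ell(u)|\ge1$ for all $\ell\in F$ and $u\in U$. Define*
$$K_u:=\{v:\ \ell(v)>0\text{ for all }\ell\in F\text{ with }\ell(u)=1\}.$$
*Then the conclusion of Proposition 1 holds with $q=|F||U|$, with $\rho=M+2$, and with $\mathcal V$ the family of test sets $V\subset\mathbb B$ that are disjoint from at least one $K_u$, $u\in U$.*

*Proof.* Take the modes $x\mapsto\theta\,\ell(x)u$, for $(\ell,u)\in F\times U$.

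Let $\theta=1$. Every mode produces a point $tu$ with $t\ge0$ and $u\in U$. The disturbance $w=u$ moves it to $(t+1)u$. The next mode then produces $t'u'$ with $t'\ge t+1$ and $u'\in U$. Repeating this makes the state unbounded, so (a) holds.

Let $\theta<1$ and $\varepsilon:=1-\theta$, and let $V\cap K_u=\emptyset$. Set
$$\Omega:=[0,M]\{u\}+V+\varepsilon\mathbb B\subseteq(M+2)\mathbb B.$$
Consider $x=tu+v+e\in\Omega$. Since $v\notin K_u$, there is $\ell\in F$ with $\ell(u)=1$ and $\ell(v)\in[-M,0]$. Hence $|\ell(x)|\le M(1+\varepsilon)$. One of the modes $(\pm\ell,u)$ sends $x$ to $\theta|\ell(x)|u$, which lies in $[0,M]\{u\}$ because $\theta(2-\theta)\le1$. Thus (b) holds. $\square$

**Proposition 3.** *If $V$ violates (N), then $\Sigma_M$ fools $V$.*

*Proof.* Rescale so that $V\subset\mathbb B$, and let $u$ violate (N). For each $v\in V$, the ray $\{sv:s\ge0\}$ misses the open ball with centre $u$ and radius $1/M$. By separation, there is a functional $\ell$ of norm one with $\ell(sv)\le\ell(u)-1/M$ for all $s\ge0$. Hence $\ell(u)\ge1/M$ and $\ell(v)\le0$.

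The functional $\ell_v:=\ell/\ell(u)$ satisfies $\|\ell_v\|\le M$, $\ell_v(u)=1$ and $\ell_v(v)\le0$. Apply Proposition 2 with $U=\{\pm u\}$ and $F=\{\pm\ell_v:v\in V\}$. $\square$

### 3.2 Construction of a contractive set

Condition (S) covers only a sphere, so the test points need not approximate every disturbance. We compensate by rescaling the tested set until the error lies on that sphere. This saves one power of $M$ compared with the nonlinear case.

**Proposition 4.** *If $V$ satisfies (S), then $V$ is sound for $\Sigma_M$. More precisely, suppose that $\partial\mathbb B\subseteq V+\gamma\mathbb B$ with $M\gamma<1$, and let*
$$a:=\frac{1-M\gamma}{2M+1},\qquad\delta:=\frac{a^3}{8M}.$$
*If a system in $\Sigma_M$ has a RCIS for $V$ in $\rho\mathbb B$, then it has a RCCS for $\delta\mathbb B$ in $\rho\mathbb B$.*

*Proof.* By compactness, (S) provides such a $\gamma$ for $sV$, so it is enough to prove the second statement. Let $\Omega\subseteq\rho\mathbb B$ be a RCIS for $V$. Define
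$$r:=\gamma+2a,\qquad\lambda_0:=\frac a{4M},\qquad\Omega_r:=\Omega+r\mathbb B,\qquad Y:=\{y:y+V\subseteq\Omega\}.$$
Note that $a\le1/3$ and $Mr=1-a$. We use two properties.

**(i)** If $y\in Y$ and $1\le\|z\|\le1+2a$, then $y+z\in\Omega_r$. This holds because $z$ is within distance $r$ of $V$.

**(ii)** If $x\in\lambda\Omega_r$ with $\lambda\ge\lambda_0$, then there are $\sigma$ and $y\in Y$ with
$$A_\sigma x+a\lambda_0\mathbb B\subseteq\lambda(y+\mathbb B).$$
To see this, write $x=\lambda(\hat x+e)$ with $\hat x\in\Omega$ and $\|e\|\le r$. Choose $\sigma$ with $y:=A_\sigma\hat x\in Y$, and use $\|A_\sigma e\|\le1-a$.

Let $Y_0:=\{y\in Y:\|y\|\le1+a\}$, which may be empty. We claim that the compact set
$$\Omega':=[\lambda_0,1]\Omega_r\ \cup\ \big(Y_0+(1+2a)\mathbb B\big)$$
is a RCIS for $a\lambda_0\mathbb B$.

*Case 1: $x\in\lambda\Omega_r$ with $\lambda\in[\lambda_0,1]$.* Take $\sigma$ and $y$ from (ii), and let $p\in\lambda(y+\mathbb B)$. We show that $p\in\Omega'$. If $y\in Y_0$, the convex set $y+(1+2a)\mathbb B$ contains the origin and $p/\lambda$, and hence $p$.

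Otherwise $\|y\|>1+a$, so $p\ne0$. The set $\{\mu>0:\|p-\mu y\|\le\mu\}$ is a compact interval $[\mu_-,\mu_+]$ containing $\lambda$, and the triangle inequality gives
$$\frac{\|p\|}{\|y\|+1}\le\mu_-\le\mu_+\le\frac{\|p\|}{\|y\|-1}.$$
At both endpoints $\|p/\mu_\pm-y\|=1$, so (i) gives $p\in\mu_\pm\Omega_r$. Moreover, $\mu_+/\mu_-\le(2+a)/a\le1/\lambda_0$. If $\mu_-\ge\lambda_0$, then $\mu_-\in[\lambda_0,1]$. If $\mu_-<\lambda_0$, then $\lambda_0\le\lambda\le\mu_+<1$. In both cases $p\in\Omega'$.

*Case 2: $x\in y+(1+2a)\mathbb B$ with $y\in Y_0$.* This ball contains $a\mathbb B$. Hence $x=\lambda x'$ for some $\lambda\in[0,1]$ and some $x'$ on its boundary, and $x'\in\Omega_r$ by (i). If $\lambda\ge\lambda_0$, Case 1 applies. Otherwise $\|x\|\le(2+3a)\lambda_0\le3\lambda_0$. Under any mode, every successor then has norm at most $(3M+a)\lambda_0\le a$, and so lies in the same ball. This proves the claim.

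Case 2 also shows that $\Omega'\subseteq[0,1]\Omega_r\subseteq(\rho+1)\mathbb B$. Set $\Omega$ contains a translate of $V$, whose diameter is at least $2(1-\gamma)$. Hence $\rho\ge1-\gamma\ge3a$, and $a(\rho+1)\le\rho$. Therefore $a\Omega'\subseteq\rho\mathbb B$ is a RCIS for $2\delta\mathbb B$, and so a RCCS for $\delta\mathbb B$. $\square$

**Theorem 5.** *The following statements hold.*

*(i) In the Euclidean norm, for every $M\ge1$, $N(M)$ equals the least number of open spherical caps of angular radius $\arcsin(1/M)$ that cover $\partial\mathbb B$.*

*(ii) In any norm, $V$ is sound for $\Sigma_1$ if and only if it satisfies (N) with $M=1$. In particular, $N(1)=I(\mathbb B)$.*

*(iii) In the maximum norm, the corners $\{\pm1\}^n$ are sound for $\Sigma_M$ if and only if $M<2$. For $1\le M<2$, $N(M)=2^n$.*

*Proof.* (i) Let $\alpha:=\arcsin(1/M)$. For a unit vector $u$, the inequality $\|u-sv\|<1/M$ holds for some $s>0$ exactly when $v\ne0$ and the angle between $u$ and $v$ is less than $\alpha$. By Proposition 3, the directions of a sound test set are therefore the centres of a covering.

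Conversely, suppose that open caps of radius $\alpha$ with centres $c_i$ cover the sphere. By compactness, so do the closed caps of some radius $\alpha'<\alpha$. If $u$ lies in the $i$th closed cap, then
$$\|u-c_i\cos\alpha'\|^2\le1-\cos^2\alpha'<1/M^2.$$
Thus $\{c_i\}$ satisfies (S), and Proposition 4 applies.

(ii) The sets $\{u\in\partial\mathbb B:\min_{v\in V}\|u-sv\|<1\}$ are relatively open. By convexity of the norm, they grow as $s>0$ decreases. Under (N) they cover $\partial\mathbb B$, so by compactness one of them does. Hence (N) and (S) coincide for $M=1$.

(iii) Every unit vector is within distance $1/2$ of $\frac12\{\pm1\}^n$, so (S) holds for $M<2$. For $u=(1,0,\dots,0)$ and any corner $v$, we have $\|u-sv\|\ge\max\{1-s,s\}\ge1/2$, so (N) fails for $M\ge2$. Finally, (N) at $u\in\{\pm1\}^n$ requires a test point in the open orthant of $u$. Hence $N(M)\ge2^n$. $\square$

**Remark 3.** In the Euclidean plane,
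$$N(M)=\left\lfloor\frac{\pi}{\arcsin(1/M)}\right\rfloor+1,$$
so some set of three realisations is sound exactly when $M<2/\sqrt3$. By (ii), the assertion that $2^n$ realisations suffice for nonexpansive modes in every norm is equivalent to the bound $I(\mathbb B)\le2^n$ of the Hadwiger–Boltyanski conjecture for centrally symmetric bodies. See Gorodzha (2026) for recent progress on that conjecture.

### 3.3 Two-mode case

Proposition 3 uses a number of modes that grows with $|V|$. We now show that two modes are almost as hard to test.

Write $x=(t,z)\in\mathbb R\times\mathbb R^m$, with $m:=n-1$, and consider
$$A_1(t,z):=(t,Dz),\qquad A_2^\theta(t,z):=\big(\theta(t+b(z)),\,0\big),\tag{2}$$
where $D:=-\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, $b(z):=\beta\sum_iz_i$ and $\beta>0$.

The first mode amplifies whatever the disturbance leaves in $z$, and the second uses it to correct $t$. A disturbance along the $t$-axis leaves nothing to amplify. A test disturbance in general position does leave a trace, and the next proposition shows that later test disturbances cannot cancel it.

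Its proof adapts the covering argument of the transversality method for power series (Solomyak, 1995; see Shmerkin, 2006, for simultaneous zeros). Multiple zeros are handled by the known device of passing to a higher derivative.

**Proposition 6.** *Let $1<\mu<\mu'$. Let $Z\subset\mathbb R^m$ be finite with $|Z|<\mu^m$, and assume that every nonzero element of $Z$ has all its coordinates nonzero. For almost every $\lambda\in[\mu,\mu']^m$,*
$$\sum_{j\ge0}D^{-j}z(j)\ne0\quad\text{for every sequence }z(j)\in Z\text{ with }z(0)\ne0.\tag{3}$$

*Proof.* We use the variables $\xi_i:=-1/\lambda_i\in I:=[-1/\mu,-1/\mu']$. For a sequence $\omega=(z(j))_{j\ge0}$ as in (3), let
$$g_{\omega,i}(s):=\sum_{j\ge0}z_i(j)s^j.$$
This function is analytic for $|s|<1$ and nonzero at the origin, so its zeros have finite multiplicity. Condition (3) fails when some $\omega$ has $g_{\omega,i}(\xi_i)=0$ for all $i$. In that case, there are integers $k_1,\dots,k_m\ge0$ and $c\ge1$ with
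$$g^{(k_i)}_{\omega,i}(\xi_i)=0,\qquad\big|g^{(k_i+1)}_{\omega,i}(\xi_i)\big|\ge1/c\qquad\text{for all }i.\tag{4}$$
There are countably many choices of $(k,c)$. We fix one and show that the set $E$ of all $\xi$ satisfying (4) for some $\omega$ is null.

Choose $\nu$ with $|Z|^{1/m}<\nu<\mu$. The coefficients are bounded and $|s|\le1/\mu$ on $I$. Hence there is $C>0$ such that, on $I$,
$$\big|g^{(k_i+2)}_{\omega,i}\big|\le C,\qquad\big|g^{(k_i)}_{\omega,i}-g^{(k_i)}_{\omega',i}\big|\le C\nu^{-J}$$
for all $i$, all $J$, and all $\omega,\omega'$ that share their first $J$ terms.

Partition $I^m$ into finitely many cubes of side at most $1/(cC)$. Let $(\omega,\xi)$ and $(\omega',\xi')$ satisfy (4), with $\xi,\xi'$ in one cube and with $\omega,\omega'$ sharing their first $J$ terms. Taylor's formula at $\xi_i$ gives
$$C\nu^{-J}\ge\big|g^{(k_i)}_{\omega,i}(\xi_i')\big|\ge\frac{|\xi_i-\xi'_i|}{c}-\frac C2|\xi_i-\xi_i'|^2\ge\frac{|\xi_i-\xi_i'|}{2c}.$$
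The part of $E$ in each cube is therefore covered by $|Z|^J$ cubes of side $2cC\nu^{-J}$. Their total volume is $(2cC)^m(|Z|\nu^{-m})^J$, which tends to zero as $J\to\infty$. $\square$

**Theorem 7.** *Let the norm be absolute and let $M>1$. The two-mode systems in $\Sigma_M$ fool every test set with fewer than $M^{n-1}$ points. In the Euclidean norm, for a universal constant $C$,*
$$M^{n-1}\le N_2(M)\le N(M)\le C\,n^{3/2}\ln n\;M^{n-1}.\tag{5}$$

*Proof.* Let $|V|<M^m$, and choose $1<\mu<\mu'<M$ with $|V|<\mu^m$. We verify the assumptions of Proposition 1 for $\mathcal V=\{V\}$.

*Choice of the modes.* There are invertible matrices $T$, arbitrarily close to the identity, such that every nonzero point of $TV$ has all its coordinates nonzero. Take one with $\mu'\|T\|\|T^{-1}\|\le M$. If matrices of norm at most $\mu'$ satisfy (a) and (b) for $TV$, then their conjugates $T^{-1}AT$ have norm at most $M$ and satisfy (a) and (b) for $V$, with different $\rho$ and $\varepsilon$. We may thus replace $V$ by $TV$, provided that our modes have norm at most $\mu'$.

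Let $Z$ be the projection of $V$ on the last $m$ coordinates. By Proposition 6, we can choose distinct $\lambda_i\in[\mu,\mu']$ for which (3) holds. Since the norm is absolute, $\|A_1\|\le\mu'$. For $\beta$ small enough, also $\|A_2^\theta\|\le\mu'$ for all $\theta\in(0,1]$.

*Assumption (a).* Let $\theta=1$, and apply a constant disturbance $(c,0)\in\mathbb B$ with $c>0$. If mode 2 is never used, then $t$ grows by $c$ at every step. Once mode 2 has been used, $z$ stays zero, and $t$ grows by $c$ under either mode. Every such trajectory is unbounded.

*Assumption (b).* A *round* starts from a point $(t,0)$ and generates the states
$$x_0=(t,0)+v_0+e_0,\qquad x_{j+1}=A_1x_j+v_{j+1}+e_{j+1},$$
where $v_j=(t(j),z(j))\in V$ and $\|e_j\|\le\varepsilon$. It ends at some time $J$ by applying mode 2, which gives
$$A^\theta_2x_J=\big(\theta(t+S_J+E_J),\,0\big),\qquad S_J:=\sum_{j=0}^J\Big(t(j)+b\big(D^{J-j}z(j)\big)\Big).$$
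Here $E_J$ is the same linear expression as $S_J$, evaluated on $e_0,\dots,e_J$.

Consider an infinite sequence $(v_j)$ with $v_0\ne0$. Then $z(0)\ne0$, and $\zeta:=\sum_jD^{-j}z(j)\ne0$ by (3). The sum $\sum_{j\le J}D^{J-j}z(j)$ differs from $D^J\zeta$ by a bounded quantity, so
$$S_J=\beta(-1)^J\sum_{i=1}^m\lambda_i^J\zeta_i+O(J).$$
The $\lambda_i$ are distinct and exceed one, so the largest $\lambda_i$ with $\zeta_i\ne0$ dominates. Hence $S_J\ge1$ at some time, and $S_J\le-1$ at some time.

The sequences with $v_0\ne0$ form a compact space in the product topology, and $S_J$ depends only on $v_0,\dots,v_J$. There is therefore a common time $J^*$ by which both events have occurred. If $V=\{0\}$, we set $J^*=0$. Define
$$\tau:=1+\max\{|S_J|:\ J\le J^*,\ v_0,\dots,v_J\in V\}.$$
Neither $J^*$ nor $\tau$ depends on $\theta$.

Given $\theta<1$, choose $\varepsilon\in(0,1]$ so that $|E_J|\le1-\theta$ for all $J\le J^*$. End a round with $|t|\le\tau$ according to the following causal rule.

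- If $v_0=0$, stop at $J=0$. Then $\theta|t+E_0|\le\theta(\tau+1-\theta)\le\tau$.
- If $v_0\ne0$ and $t\ge0$, stop at the first $J$ with $S_J\le-1$. Then $S_J+E_J\in[-\tau,0]$.
- If $v_0\ne0$ and $t<0$, stop at the first $J$ with $S_J\ge1$. Then $S_J+E_J\in[0,\tau]$.

In each case, the round ends by time $J^*$ at a point $(t',0)$ with $|t'|\le\tau$, from which a new round starts.

Let $\Omega^\circ$ be the set of all states $x_j$ that occur in such rounds. It lies in a ball whose radius does not depend on $\theta$. For each of its points, the rule supplies a mode that keeps all successors under $V+\varepsilon\mathbb B$ in $\Omega^\circ$. There are finitely many modes, all continuous, so the closure of $\Omega^\circ$ is a RCIS for $V+\varepsilon\mathbb B$. This proves (b), and with it the first assertion.

*Upper bound in (5).* Böröczky and Wintsche (2003) proved that, for $d\ge3$ and every acute angle $\varphi$, the sphere $S^d$ can be covered by caps of radius $\varphi$ with no point covered more than $400\,d\ln d$ times. Take $d=n-1$. The area of each cap is at least the volume of a $d$-dimensional ball of radius $\sin\varphi$. This is at least a fraction $c\,n^{-1/2}\sin^{n-1}\varphi$ of the sphere, with $c>0$ universal. Letting $\varphi\uparrow\arcsin(1/M)$ and using Theorem 5(i) gives the bound. For $n\le3$, a maximal separated subset of the sphere gives $O(M^{n-1})$ caps. $\square$

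Against randomly sampled disturbances, one fixed system is enough.

**Corollary 8.** *Let $1<\mu<\mu'$ and $\beta>0$. For almost every $\lambda\in[\mu,\mu']^{n-1}$, system (2) with $\theta=1$ has the following properties. It has no RCIS for $\delta\mathbb B$, for any $\delta>0$. For each positive integer $N<\mu^{n-1}$, it has a RCCS for Lebesgue almost every test set of $N$ points.*

*Proof.* The first property is assumption (a), after rescaling. For the second, consider the pairs $(\lambda,(v^1,\dots,v^N))$ for which the series in (3) vanishes for some sequence drawn from the projections of $v^1,\dots,v^N$. They form a closed set, by compactness of the space of index sequences. Almost every tuple has all its coordinates nonzero, so this closed set is null by Proposition 6 and Fubini's theorem.

By Fubini's theorem again, for almost every $\lambda$, the $\lambda_i$ are distinct and (3) holds for almost every tuple. Such a tuple may be assumed not to contain $0$, so the first case of the stopping rule never occurs. The other two cases work with $\theta=1$ and $|E_J|\le1$. $\square$

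In this corollary the second mode is singular, and the size of the RCCS depends on the sample.

### 3.4 Test sets chosen with knowledge of the system

So far, the worst-case system was allowed to depend on the test set. With exponentially many modes, this order can be reversed.

**Theorem 9.** *Consider the maximum norm, with $M\ge1$ and $\mathbb X=(M+2)\mathbb B$. For every $\delta>0$, there is a system in $\Sigma_M$ that has no RCIS for $\delta\mathbb B$ in $\mathbb X$, but has a RCCS in $\mathbb X$ for every test set $V\subset\mathbb B$ with*
$$|V|<\max\{2^n,\ 2\lfloor M/2\rfloor^{n-1}\}.$$

*Proof.* By Proposition 2, it is enough to find $U$ and $F$ with that many pairwise disjoint cones $K_u$.

First, take $U=\{\pm1\}^n$, and let $F$ consist of the coordinate functionals and their negatives. The cones are the $2^n$ open orthants.

Second, suppose that $k:=\lfloor M/2\rfloor\ge1$, and divide $[-1,1]$ into $k$ equal intervals. Let $U$ consist of the vectors $\pm(1,a_2,\dots,a_n)$, where each $a_j$ is the midpoint of one of these intervals. Let $F$ consist of the functionals $\pm k(x_j-cx_1)$, where $j\ge2$ and $c$ is an endpoint of one of them. These functionals have norm at most $2k\le M$ and take odd integer values on $U$. For $u=(1,a_2,\dots,a_n)$,
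$$K_u=\{v:\ |v_j-a_jv_1|<v_1/k\text{ for all }j\ge2\},\qquad K_{-u}=-K_u.$$
These $2k^{n-1}$ cones are pairwise disjoint. $\square$

For $1\le M<2$, this matches the size $2^n$ in Theorem 5(iii).

**Example 1.** The failure of the corner test can be checked by hand. Take $V=\{\pm1\}^2$ and
$$A_{1,2}=\begin{bmatrix}1&\pm1.5\\0&0.1\end{bmatrix},\qquad\Omega=\{x:\ |x_1|\le3,\ 0.8\le|x_2|\le1.2\}.$$
Choose the mode for which $\pm1.5x_2$ opposes $x_1$. Every successor then satisfies $|x_1|\le2.8$ and $0.88\le|x_2|\le1.12$, so $\Omega$ is a RCCS for $V$. However, under the constant disturbance $(\delta,0)$ and any switching,
$$x_1(k)\ge x_1(0)+k\delta-\tfrac53|x_2(0)|.$$
Hence there is no RCIS for any box around the origin, however small. The corners keep $x_2$ away from zero, and so supply the very control authority that is used to reject them.

## 4. Nonlinear Case

We now consider
$$x(k+1)=f_{\sigma(k)}(x(k))+w(k),$$
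where each $f_\sigma:\mathbb R^n\to\mathbb R^n$ is $M$-Lipschitz. Definition 1 applies with $f_\sigma(x)$ in place of $A_\sigma x$. The robust controllable set to $S$ is
$$\mathbb C_{\mathbb W}(S):=\{x:\ f_\sigma(x)+\mathbb W\subseteq S\text{ for some }\sigma\},$$
and $\mathbb C^k_{\mathbb W}$ denotes the $k$th iterate of this map.

Anderson et al. (2025) use such iterates to approximate the domain of attraction. We therefore ask when the iterates computed with $V$ remain valid after the target is inflated. Part (i) below is the covering argument of quantised control (Wong and Brockett, 1999; Bullo and Liberzon, 2006), applied to the disturbance instead of the input.

**Theorem 10.** *(i) Suppose that $Mr\mathbb B+\mathbb W\subseteq V+r\mathbb B$ for some $r>0$. If $\Omega$ is a RCIS (respectively, RCCS) for $V$, then $\Omega+r\mathbb B$ is a RCIS (respectively, RCCS) for $\mathbb W$, and*
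$$\mathbb C^k_V(\Omega)+r\mathbb B\subseteq\mathbb C^k_{\mathbb W}(\Omega+r\mathbb B)\qquad\text{for all }k.$$
*In the Euclidean norm, for $\mathbb W=\delta\mathbb B$ and $r=n\delta$, there is such a set $V$ with $O(n^{5/2}M^n)$ points.*

*(ii) Consider the Euclidean norm, with $M>1$ and $|V|<M^n$. For all $r,\delta>0$, there are an $M$-Lipschitz system, a RCCS $\Omega$ for $V$, and a state in $\bigcup_k\mathbb C^k_V(\Omega)$ that lies outside $\bigcup_k\mathbb C^k_{\delta\mathbb B}(\Omega+r\mathbb B)$.*

*Proof.* (i) If $\|x-\hat x\|\le r$ and $f_\sigma(\hat x)+V\subseteq S$, then
$$f_\sigma(x)+\mathbb W\subseteq f_\sigma(\hat x)+Mr\mathbb B+\mathbb W\subseteq S+r\mathbb B.$$
Taking $S=\Omega$ gives invariance, and taking $S=\operatorname{int}\Omega$ gives contractivity. The inclusion of controllable sets follows by induction on $k$.

Rogers (1963) showed that, for $R>1$, a Euclidean ball of radius $R$ can be covered by $O(n^{5/2}R^n)$ unit balls. Apply this with $R=M+1/n$, for which $R^n\le eM^n$.

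(ii) Choose $\rho>2r$ with $\rho(\min\{M,2\}-1)/2>\max_{v\in V}\|v\|$. Take the single mode $f(x):=\Pi(Mx)$, where $\Pi$ is the nearest-point projection on $\rho\mathbb B$. Since $\|f(x)\|=\min\{M\|x\|,\rho\}$, the set $\Omega:=\{x:\rho/2\le\|x\|\le2\rho\}$ is a RCCS for $V$.

Consider a trajectory with disturbances $v_j\in V$ that never enters $\Omega$. The projection is never active along it, since otherwise the next state would lie in $\Omega$. The trajectory is thus a bounded solution of $x(j+1)=Mx(j)+v_j$, and so it starts in the compact set
$$\Lambda:=\Big\{-\sum_{j\ge0}M^{-j-1}v_j:\ v_j\in V\Big\}.$$
Because $\Lambda=\bigcup_{v\in V}(\Lambda-v)/M$ and $|V|<M^n$, this set has volume zero.

Take $x\notin\Lambda$ with $\|x\|<\min\{\delta/M,\rho/2-r\}$. Every sequence in $V$ drives $x$ into $\Omega$, and by compactness the entry times are bounded. Thus $x\in\mathbb C_V^k(\Omega)$ for some $k$. On the other hand, the disturbance $-f(x)\in\delta\mathbb B$, followed by zeros, sends $x$ to the origin and keeps it there. This trajectory never meets $\Omega+r\mathbb B$. $\square$

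**Example 2.** In the maximum norm, $\{\pm1\}^n+\mathbb B=2\mathbb B$. For $1\le M<2$, Theorem 10(i) therefore turns any RCIS $\Omega$ for the corners into the RCIS $\Omega+\mathbb B$ for $(2-M)\mathbb B$.

This margin is optimal within a factor three. The planar modes $x\mapsto((M-1)x_1\pm x_2,\,0)$ have norm $M$, and $\Omega=\{x:|x_1|\le2,\ |x_2|=1\}$ is a RCIS for the corners. The constant disturbance $(\delta,0)$ drives $x_1$ to $\delta/(2-M)$ under any switching. Hence no subset of $3\mathbb B\supseteq\Omega+\mathbb B$ is a RCIS for $\delta\mathbb B$ when $\delta>3(2-M)$.

## 5. Conclusion

Additivity of the uncertainty does not by itself justify testing a few realisations. For linear switched systems with Euclidean norm bound $M>1$, the number required is exactly a spherical covering number. It equals $M^{n-1}$ up to a polynomial factor, even with two modes, whereas one mode needs at most $n+1$. In the maximum norm, the corner test is sound precisely below the norm threshold $2$.

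Two questions remain open. For a general norm and $M>1$, conditions (N) and (S) bound $N(M)$ from both sides, but we have not determined its value. Also, Theorem 9 uses exponentially many modes, and we do not know whether two modes can force exponentially many test points when these are chosen with knowledge of the system.
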